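# The expressive power of paradox-free nested definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic FO(ID\*) of Dasseville, van der Hallen, Janssens and Denecker, a definition may occur in the body of another definition. Only paradox-free rule sets, those with a two-valued well-founded model, are regarded as sensible definitions. We ask what the logic can express when all its definitions are paradox-free.

Over the natural numbers, for relations on numbers and sets, the answer depends on set theory. If $V=L$, paradox-free formulas define exactly the relations of second order arithmetic, and every level of nested recursion adds power. After one Cohen real is added to $L$, they miss a $\Pi^1_3$ relation. Under projective determinacy they define exactly the $\Delta^1_3$ relations, and exactly three levels are needed. If ZFC is consistent, it does not decide whether every formula has a paradox-free equivalent over the natural numbers.

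On finite structures we obtain two unconditional results. Paradox-free sentences cannot say that an unordered set has even size. With an order and arbitrary built-in relations, $k\geq1$ levels of recursion capture exactly $\Delta^p_{k+1}/\mathrm{poly}$.

## 1 Introduction

A set is often introduced as the least one with some property $\theta$. The logic FO(ID\*), which Dasseville et al. (2015) built as a host for templates, can imitate this phrase by nesting one definition in another. Let `t` be a true propositional symbol.

```
{ ∀x : X(x) ←
     { t ← (θ(X) ⇒ X(x)) }.
}
```
*Listing 1: X is the least set satisfying θ.*

While $X$ is unknown, the inner definition is evaluated over all possible values of $X$. The rule therefore derives the elements common to all solutions of $\theta$. We will see that the well-founded model is two-valued exactly when $\theta$ has a least solution or none at all.

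Rule sets with a two-valued well-founded model are called *paradox-free*. These are the ones that express sensible definitions (Denecker and Vennekens 2014), and Dasseville et al. require the property of templates and of let-bound definitions. Their logic nevertheless gives a paradoxical rule set a truth value, namely false, and a formula can exploit this. What can be expressed if every definition is sensible, and is anything lost?

The first part of this paper develops two tools: a description of paradox-free definitions by two-valued operators, and an analysis of Listing 1. The second part applies them over the natural numbers. Write $\mathrm{PF}_k$ for the relations on numbers and sets defined by paradox-free formulas with at most $k$ nested recursive definitions, and $\mathrm{PF}$ for the union of these classes.

| Assumption | Result |
|---|---|
| ZFC alone | $\Sigma^1_2\subseteq \mathrm{PF}_2$, and $\mathrm{PF}_k\subseteq\Delta^1_{k+1}$ for all $k$ |
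| $V=L$ | $\Sigma^1_k\subseteq\mathrm{PF}_k$ for all $k\ge1$ |
| $V=L[c]$, with $c$ Cohen over $L$ | $\Pi^1_3\not\subseteq\mathrm{PF}$ |
| Projective determinacy | $\mathrm{PF}_1\subsetneq\mathrm{PF}_2\subsetneq\mathrm{PF}_3=\mathrm{PF}=\Delta^1_3$ |

The last part treats finite structures. There, symmetry plays the role of the Cohen real, and a built-in hash function plays the role of the well-order of $L$.

## 2 Related Work

The cost of excluding undefined atoms is known for ordinary logic programs. Over arithmetic, the well-founded semantics defines the $\Pi^1_1$ sets (Schlipf 1995), so total programs define only $\Delta^1_1$ sets. On finite structures, total and partial well-founded Datalog are equally expressive (Flum et al. 1997). For nested definitions we find a provable loss on finite structures, and a question that ZFC leaves open over arithmetic.

Dasseville et al. evaluate inner definitions by the ultimate approximation of Denecker et al. (2004). The latter authors showed that the ultimate well-founded model of a propositional program can be computed in $\Delta^p_2$. Our finite upper bound iterates their argument. Our lower bound matches it non-uniformly, for first order rule bodies, even when the model is known to be two-valued. Other forms of nesting, with different semantics, are studied by Hou et al. (2010) and Marynissen et al. (2022).

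Several ideas below have earlier counterparts. Well-founded inductions are due to Denecker and Vennekens (2007). Listing 1 is related to the saturation technique of Eiter and Gottlob (1995). Kolaitis (1990) connected implicit definitions with unambiguous computation and used symmetry to limit their power. Hamkins and Leahy (2016) study iterated implicit definability in set theory. Section 7.2 combines hashing in the style of Valiant and Vazirani (1986) with the familiar device of guessing a sorted list of few witnesses (see Cai et al. 1993).

To our knowledge, the paradox-free fragment of FO(ID\*) has not been characterized before.

## 3 Preliminaries

**Formulas.** Formulas are built from atoms, including equalities, using connectives, first order quantifiers and two further constructs. A *definition* $\mathcal D$ is a finite set of rules $\forall\bar x\,(P(\bar x)\leftarrow\varphi)$, and it is itself a formula. The formula "let $\mathcal D$ in $\psi$" binds the defined symbols $\bar P$ of $\mathcal D$. We read it as $\exists\bar P\,(\mathcal D\land\psi)$, with $\bar P$ ranging over exact (two-valued) relations.

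**Intervals.** A *context* $O$ of $\mathcal D$ is an exact interpretation of the symbols that $\mathcal D$ does not define. Let $At$ be the set of domain atoms of the defined symbols. We identify a partial interpretation expanding $O$ with the interval
$$[x,y]=\{z: x\subseteq z\subseteq y\},$$
where $x\subseteq At$ consists of the true atoms and $y$ of the atoms that are not false. The value of the *body* of an atom is the greatest truth value among its rule bodies.

**Semantics.** An interval $[x,y]$ is *closed* if every atom with a true body belongs to $x$. A set $U\subseteq y\setminus x$ is *unfounded* if the bodies of its atoms are false in $[x,y\setminus U]$. In this notation, an interval $[x,y]$ is *partial stable* in the sense of Dasseville et al. if

1. every atom has the same value as its body;
2. no interval $[x',y]$ with $x'\subseteq y$ and $x\not\subseteq x'$ is closed;
3. no nonempty set is unfounded.

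The *well-founded model* is the least precise partial stable interval. As a formula, $\mathcal D$ is true in an exact interpretation if that interpretation is its well-founded model, and false otherwise. In a partial interpretation, $\mathcal D$ is true if it is true in all exact completions, false if it is false in all of them, and unknown otherwise.

Connectives and quantifiers follow Kleene's tables. Truth values are monotone in the precision order, and exact on exact interpretations.

**Paradox-freeness and rank.** Let $\mathcal C$ be a class of structures, each consisting of a domain and values for the interpreted symbols.

**Definition 3.1.** A definition is *paradox-free in* $O$ if its well-founded model in $O$ is exact. A formula is *paradox-free over* $\mathcal C$ if every definition occurring in it is paradox-free in every context over a structure of $\mathcal C$.

**Definition 3.2.** A definition is *recursive* if one of its defined symbols occurs free in one of its bodies. The *rank* of a formula is the greatest length of a chain of recursive definitions in it, each occurring within a body of the previous one.

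A non-recursive definition is paradox-free in every context. Paradox-free formulas of rank at most $k$ are therefore closed under non-recursive let, as well as under the first order operations.

## 4 Inductions and operators

We first recall the constructive description of the well-founded model. Fix $\mathcal D$ and $O$.

**Definition 4.1.** A *$\mathcal D$-step* from $[x,y]$ either adds to $x$ some atoms of $y\setminus x$ whose bodies are true, or removes an unfounded set from $y$. It is *proper* if it changes the interval. A *$\mathcal D$-induction* starts at $[\emptyset,At]$, proceeds by steps, and intersects the earlier intervals at limit stages. It is *terminal* if its last interval allows no proper step.

The next fact is due to Denecker and Vennekens (2007). We check it for the present semantics.

**Proposition 4.2.** *Every terminal $\mathcal D$-induction ends in the well-founded model.*

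*Proof.* Let $[x,y]$ be the last interval. Decided atoms agree with their bodies by monotonicity, and an undecided atom with a decided body would allow a proper step. This gives (1), and (3) is immediate. For (2), suppose $x'\subseteq y$ and $x\not\subseteq x'$. The first step that adds an atom $a\notin x'$ starts from an interval containing $[x',y]$. Hence the body of $a$ is true in $[x',y]$, which is therefore not closed.

Now let $[v,w]$ be partial stable. We show that every stage contains it. Additions preserve this property by (1). Suppose a step removes $U$ from a stage $[x_\alpha,y_\alpha]\supseteq[v,w]$. The set $v\setminus U$ lies in both $[x_\alpha,y_\alpha\setminus U]$ and $[v\setminus U,w]$, so no atom of $U$ has a true body in the latter. Together with (1), this shows that $[v\setminus U,w]$ is closed. By (2), $U\cap v=\emptyset$. Then $U\cap w$ is unfounded in $[v,w]$, so it is empty by (3). ∎

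The same construction makes sense for an arbitrary operator $T$ on the subsets of $At$.

**Definition 4.3.** A *$T$-step* from $[x,y]$ does one of the following.

- It adds to $x$ some atoms of $y\setminus x$ that belong to $T(z)$ for all $z\in[x,y]$.
- It removes from $y$ a set $U\subseteq y\setminus x$ that is disjoint from $T(z)$ for all $z\in[x,y\setminus U]$.

*$T$-inductions* are defined as before. We say that $T$ *determines* $M$ if some $T$-induction ends in $[M,M]$.

The following lemma covers all intervals around $M$, including those that no induction visits.

**Lemma 4.4.** *Suppose $T$ determines $M$, and $M\in[x,y]$.*

*(a) Every $T$-step from $[x,y]$ leads to an interval containing $M$.*

*(b) If $x\neq y$, there is a proper $T$-step from $[x,y]$.*

*In particular, $T$ determines at most one set.*

*Proof.* Fix an induction $[x_\alpha,y_\alpha]$ ending in $[M,M]$. Every atom is added or removed at some step, and $M$ lies in all stages. Hence $T(M)=M$.

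(a) An added atom lies in $T(M)=M$. Suppose a removable set $U$ meets $M$. Consider the first step of the fixed induction that adds an atom $a\in U$, say from stage $\alpha$. Then $M\setminus U\in[x_\alpha,y_\alpha]$, so $a\in T(M\setminus U)$. But also $M\setminus U\in[x,y\setminus U]$, which contradicts removability.

(b) There is a first stage that does not contain $[x,y]$, and it is a successor $\alpha+1$. If its step is an addition, it adds some $a\notin x$. Then $a\in M\subseteq y$, and $a$ can be added to $[x,y]$. Otherwise the step removes a set $U$ that meets $y$. This set is disjoint from $M$, hence from $x$. Since $[x,y\setminus U]\subseteq[x_\alpha,y_\alpha\setminus U]$, the set $U\cap y$ can be removed from $[x,y]$. ∎

There is always a greatest removable set. Indeed, the map
$$\Gamma(v)=x\cup\{a\in y: a\in T(z)\text{ for some } z\in[x,v]\}\tag{4.1}$$
is monotone on the subsets of $y$, and $U$ is removable exactly when $\Gamma(y\setminus U)\subseteq y\setminus U$. The greatest such $U$ is $y\setminus\mathrm{lfp}(\Gamma)$.

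The *greedy induction* alternates the greatest addition with the greatest removal until neither is proper. By Lemma 4.4, it ends in $[M,M]$ whenever $T$ determines $M$.

We use operators to give a second, purely two-valued, semantics. The *operator semantics* is defined by recursion on formulas and is classical on the first order constructs. For a definition $\mathcal D$ in context $O$, let $T_O(z)$ be the set of atoms whose bodies hold in $z$. The formula $\mathcal D$ holds if $T_O$ determines the current value of its defined symbols. The formula "let $\mathcal D$ in $\psi$" holds if $T_O$ determines a set at which $\psi$ holds.

**Proposition 4.5.** *For a paradox-free formula and its subformulas, the two semantics agree on exact interpretations. For each definition in it, $T_O$ determines the well-founded model.*

*Proof.* Use induction on formulas. If the semantics agree on the bodies of $\mathcal D$, then every $\mathcal D$-step is a $T_O$-step by monotonicity. A terminal $\mathcal D$-induction ends in the well-founded model, which is exact. By Lemma 4.4, $T_O$ determines no other set. ∎

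## 5 Defining least solutions

For a formula $\psi$ and a fresh propositional symbol $t$, put
$$\Box\psi\;:=\;\text{let }\{t\leftarrow\top\}\text{ in }\{t\leftarrow\psi\}.$$
In an exact interpretation with $t$ true, $\{t\leftarrow\psi\}$ has the value of $\psi$. So $\Box\psi$ is true if $\psi$ holds in all completions, false if it holds in none, and unknown otherwise. Both new definitions are non-recursive.

Let $\theta$ be a formula and $X$ a predicate symbol. Given values for the other symbols, a *solution* of $\theta$ is a value of $X$ satisfying it. Listing 1 is the definition
$$\mathcal D_\theta=\{\forall\bar x\,(X(\bar x)\leftarrow\Box(\theta\Rightarrow X(\bar x)))\}.$$

**Theorem 5.1.** *The definition $\mathcal D_\theta$ is paradox-free in a context if and only if $\theta$ has no solution there or has a least solution under inclusion. Its well-founded model is then the full relation or the least solution, respectively.*

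*Proof.* Let $K$ be the intersection of all solutions, with $K=At$ if there are none. In $[\emptyset,At]$, the atoms with true bodies are exactly those of $K$. So one step leads to $[K,At]$. If there is no solution, this interval is exact.

If $K$ is a solution, every atom outside $K$ has a false body in $[K,K]$. Hence $At\setminus K$ is unfounded, and a second step leads to $[K,K]$.

Finally, suppose there are solutions but $K$ is not one. Then $K\ne At$. No further atom can be added, since each is missed by a solution, and all solutions lie in $[K,At]$. No atom can be removed, since all bodies hold in the completion $K$. The induction is thus terminal and its last interval is not exact. In each case, apply Proposition 4.2. ∎

**Corollary 5.2.** *Let $\theta$ be paradox-free over $\mathcal C$ and of rank at most $k$. Suppose that in every context over $\mathcal C$ it has a least solution or none. Then "let $\mathcal D_\theta$ in $\theta$" is paradox-free over $\mathcal C$, has rank at most $k+1$, and is equivalent over $\mathcal C$ to $\exists X\,\theta$.*

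This applies in particular when $\theta$ never has more than one solution.

If paradox is tolerated, no assumption on the solutions is needed. By Theorem 5.1, the formula
$$\text{let }\{\forall\bar x\,(X(\bar x)\leftarrow\top)\}\text{ in }(\mathcal D_\theta\land\neg\theta)\tag{5.1}$$
is always equivalent to $\neg\exists X\,\theta$. We use it to exhibit formulas without a paradox-free equivalent.

## 6 Paradox-free definitions over the natural numbers

In this section the domain is $\mathbb N$, with its usual arithmetic. Relations may have both number and set arguments. $\mathrm{PF}_k$ is the class of relations defined by formulas of rank at most $k$ that are paradox-free over $\mathbb N$.

The classes $\Sigma^1_n,\Pi^1_n,\Delta^1_n$ are lightface. Their union is the class of *analytical* relations, those definable in second order arithmetic. PD denotes projective determinacy. We use the following results, all of which can be found in Moschovakis (2009).

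- **(F1)** (Novikov, Kondô, Addison.) Every $\Sigma^1_2$ relation has the form $\exists X\,R(u,X)$, where $R$ is $\Pi^1_1$ and has at most one solution $X$ for each $u$.
- **(F2)** (Addison 1959.) If $V=L$, there is a well-order $<_L$ of $\mathcal P(\mathbb N)$ such that, for each $n\geq2$, $\Sigma^1_n$ is closed under the quantifier $\forall Y<_L X$.
- **(F3)** (Martin 1968; Addison and Moschovakis 1968.) Under PD, every $\Pi^1_3$ relation $P(u,i)$ with $i\in\mathbb N$ contains a $\Pi^1_3$ relation that has exactly one $i$ for each $u$ for which $P$ has any.
- **(F4)** (Moschovakis 1973; Moschovakis 2009, Section 6E.) Under PD, every $\Delta^1_3$ set is a recursive injective image of a $\Pi^1_2$ set. It therefore has the form $\exists X\,R(u,X)$, where $R$ is $\Pi^1_2$ and has at most one solution for each $u$.

### 6.1 Upper bounds

Lemma 4.4 guarantees that, until the model is reached, some undecided atom can be decided. It is enough to find one such atom at a time, which can be easier than finding them all.

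**Lemma 6.1.** *Let $n\geq1$. Suppose the relation $a\in T_O(z)$ is $\Delta^1_n$ in $(a,z,O)$, and every $T_O$ determines a set $M_O$. Then the graph of $O\mapsto M_O$ is $\Delta^1_{n+1}$. If $n=3$ and PD holds, the graph is $\Delta^1_3$.*

*Proof.* Call the literal $a$ *available* at $[x,y]$ if some $T_O$-step adds $a$. Call $\neg a$ available if some $T_O$-step removes $a$.

*Complexity of availability.* Availability of $a$ is $\Pi^1_n$. Availability of $\neg a$ is $\Sigma^1_{n+1}$ by its definition. It is also equivalent to $a\in y\setminus\mathrm{lfp}(\Gamma)$, with $\Gamma$ as in (4.1).

Now $a\in\mathrm{lfp}(\Gamma)$ holds exactly when $a$ lies in a well-ordered set of atoms in which each member belongs to $\Gamma$ of the set of its predecessors. For one direction, order the fixpoint by stages and break ties by number. For the other, use induction along the order. Membership in $\Gamma(v)$ is $\Sigma^1_n$, and being a well-order is $\Pi^1_1$. So this condition is $\Sigma^1_{\max(n,2)}$.

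Hence availability is both $\Pi^1_{\max(n,2)}$ and $\Delta^1_{n+1}$.

*Selecting a literal.* A *selector* is a relation $S(\ell,x,y,O)$ with the following property: whenever some literal is available, exactly one literal $\ell$ satisfies $S$, and that literal is available. Taking the least available literal gives a $\Sigma^1_m$ selector with $m=n+1$.

If $n=3$ and PD holds, apply (F3) to availability, obtaining a $\Pi^1_3$ relation $P^*$. Then
$$\forall\ell'\,\bigl(\ell'\neq\ell\Rightarrow\neg P^*(\ell',x,y,O)\bigr)$$
is a $\Sigma^1_m$ selector with $m=3$.

*Iterating the selector.* We claim that $M=M_O$ if and only if there is a well-order $\prec$ of $At$ with this property:

> For every atom $a$, the literal giving $a$ its value in $M$ satisfies $S$ at the interval of all sets that agree with $M$ below $a$.

Suppose $\prec$ exists, and assume inductively that $M$ and $M_O$ agree below $a$. The interval in question contains $M_O$ and is not exact. By Lemma 4.4(b), some literal is available there. So the selected literal is available, and it holds in $M_O$ by Lemma 4.4(a). Thus $M$ and $M_O$ agree at $a$.

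Conversely, start from $[\emptyset,At]$ and repeatedly decide the selected literal, taking intersections at limits. By Lemma 4.4, this process keeps $M_O$ in the interval and continues until every atom is decided. The order of the decisions is the required $\prec$.

Since $m\geq2$, the claim shows that the graph is $\Sigma^1_m$. It is the graph of a total function, so it is also $\Pi^1_m$. ∎

**Theorem 6.2.** *For every $k\geq0$, $\mathrm{PF}_k\subseteq\Delta^1_{k+1}$. Under PD, $\mathrm{PF}\subseteq\Delta^1_3$.*

*Proof.* Use Proposition 4.5 and induction on formulas, bounding also the graph of $O\mapsto M_O$ for each definition. Each $\Delta^1_n$ is closed under the first order operations and under substitution of total functions with $\Delta^1_n$ graphs. For a non-recursive definition, $M_O=T_O(\emptyset)$, so the level does not increase. For a recursive definition, Lemma 6.1 raises the level by at most one, and under PD it preserves $\Delta^1_3$. ∎

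### 6.2 Lower bounds

**Theorem 6.3.** *We have $\Sigma^1_1\subseteq\mathrm{PF}_1$ and $\Sigma^1_2\subseteq\mathrm{PF}_2$. If $V=L$, then for all $k\geq1$,*
$$\Sigma^1_k\subseteq\mathrm{PF}_k\subseteq\Delta^1_{k+1}.$$
*In that case $\mathrm{PF}$ is the class of analytical relations, and the rank hierarchy is strict.*

*Proof.* Each $\mathrm{PF}_k$ is closed under complement. A $\Pi^1_1$ relation $A(u)$ says that a certain tree, first order definable from $u$, has no infinite branch. Let $\theta$ say that $X$ contains every node all of whose children are in $X$. This formula always has a least solution, and $A(u)$ holds exactly when that solution contains the root. Theorem 5.1 gives $A\in\mathrm{PF}_1$.

Now (F1) and Corollary 5.2 give $\Sigma^1_2\subseteq\mathrm{PF}_2$.

Assume $V=L$, and suppose $\Sigma^1_k\subseteq\mathrm{PF}_k$ for some $k\geq2$. For a $\Pi^1_k$ relation $R$, consider
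$$R(u,X)\;\land\;\forall Y<_LX\ \neg R(u,Y).$$
By (F2), this is the intersection of a $\Pi^1_k$ and a $\Sigma^1_k$ relation, so it is in $\mathrm{PF}_k$. It has exactly one solution if $\exists X\,R(u,X)$, and none otherwise. Corollary 5.2 gives $\Sigma^1_{k+1}\subseteq\mathrm{PF}_{k+1}$.

The remaining claims follow from Theorem 6.2 and $\Delta^1_{k+1}\subsetneq\Sigma^1_{k+1}$. ∎

**Remark 6.4.** One could demand paradox-freeness over *all* structures, with the arithmetic symbols left uninterpreted. The results of this section hold for that reading too. The upper bounds are unaffected.

For the lower bounds, the formula $\theta$ used at rank 1 states closure under a monotone operator, so it has a least solution in every structure. In the same way, a rank 1 sentence $\gamma$ can state the usual recursion axioms of arithmetic and that every element is reached from zero by the successor function. At higher ranks, use $\theta\land\gamma$ in place of $\theta$. It has no solutions outside copies of $\mathbb N$.

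### 6.3 Inner models and independence

A $T$-step is justified by a universal statement about an interval. It remains justified in a universe with fewer sets.

**Lemma 6.5.** *Let $\varphi$ be paradox-free over $\mathbb N$, and let $W$ be an inner model of ZFC. Suppose that, for every recursive definition in $\varphi$ and every context in $W$, the greedy induction computed in $V$ belongs to $W$. Then, on interpretations in $W$, the operator semantics of $\varphi$ is the same in $W$ as in $V$.*

*Proof.* Use induction on subformulas. Consider a definition and a context $O\in W$. By the induction hypothesis, its operator $T_O^W$ in $W$ is the restriction of its operator $T_O$ in $V$.

If the definition is non-recursive, both operators are constant, and both determine their common value. If it is recursive, the greedy induction of $T_O$ belongs to $W$ and ends in $[M_O,M_O]$. Each of its steps is justified for all relevant $z$, hence for those in $W$. So it is a $T_O^W$-induction in $W$.

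By Lemma 4.4, applied in $W$, the set $M_O$ is the only one determined there. The cases of $\mathcal D$ and of let follow. The first order cases are immediate. ∎

We use standard facts about Cohen forcing (Jech 2003). The even and odd bits of a Cohen real are mutually generic Cohen reals, and finite changes preserve genericity. By homogeneity, a subset of a set in $W$ that is definable in a Cohen extension of $W$ from parameters in $W$ belongs to $W$.

**Theorem 6.6.** *Let $V=L[c]$, where $c$ is Cohen over $L$. The $\Pi^1_3$ relation*
$$A(X)\iff\text{every subset of $\mathbb N$ belongs to }L[X]$$
*is not in $\mathrm{PF}$.*

*Proof.* The relation is $\Pi^1_3$ because $Y\in L[X]$ is $\Sigma^1_2$. Suppose a paradox-free $\varphi$ defines it. Then $\varphi(c)$ holds in the operator semantics. Some finite initial segment $p$ of $c$ forces this statement about the generic real.

Let $d$ be the sequence of even bits of $c$, with its beginning overwritten by $p$. Let $e$ be the sequence of odd bits. Then $d$ is Cohen over $L$ and extends $p$. Hence $\varphi(d)$ holds in the operator semantics of $W=L[d]$.

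Moreover, $V=W[e]$ is a Cohen extension of $W$. A greedy induction is definable from its context, and is coded by a subset of $\alpha\times At\times2$ for some ordinal $\alpha$. By homogeneity, it belongs to $W$ whenever its context does.

Lemma 6.5 and Proposition 4.5 now show that $\varphi(d)$ holds in $V$. But $A(d)$ is false, since $e\notin L[d]$. ∎

**Corollary 6.7.** *If ZFC is consistent, it neither proves nor refutes that every FO(ID\*) formula is equivalent over $\mathbb N$ to a paradox-free formula.*

*Proof.* The semantic clauses of Section 3 quantify only over atoms and sets of atoms. So every formula defines an analytical relation, and the statement holds in $L$ by Theorem 6.3.

The relation $Y\notin L[X]$ is in $\mathrm{PF}_2$. Thus (5.1) yields a formula defining the relation $A$ of Theorem 6.6. In $L[c]$, this formula has no paradox-free equivalent. ∎

### 6.4 Determinacy

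**Theorem 6.8.** *Under PD,*
$$\mathrm{PF}_1\subsetneq\mathrm{PF}_2\subsetneq\mathrm{PF}_3=\mathrm{PF}=\Delta^1_3 .$$

*Proof.* Since $\Pi^1_2\subseteq\mathrm{PF}_2$, (F4) and Corollary 5.2 give $\Delta^1_3\subseteq\mathrm{PF}_3$. Theorem 6.2 gives $\mathrm{PF}\subseteq\Delta^1_3$. The first inclusion in the statement is strict because $\mathrm{PF}_1\subseteq\Delta^1_2\subsetneq\Sigma^1_2\subseteq\mathrm{PF}_2$.

For the second, let $\varphi$ be paradox-free of rank at most 2. Its recursive definitions have $\Delta^1_2$ operators. By the proof of Lemma 6.1, availability for them is given by a $\Pi^1_2$ formula.

The greedy induction is a transfinite recursion using this formula. By Shoenfield absoluteness, running the recursion in $L$ from a constructible context gives the same sequence as in $V$. Lemma 6.5 therefore applies with $W=L$, and every subset of $\mathbb N$ in $\mathrm{PF}_2$ is constructible.

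Under PD, however, $0^\#$ exists, and it is a non-constructible $\Delta^1_3$ subset of $\mathbb N$ (Solovay 1967). ∎

## 7 Paradox-free definitions over finite structures

### 7.1 Unordered sets

The argument of Lemma 6.5 also works with invariant relations in place of an inner model.

**Theorem 7.1.** *Let $\varphi$ be a sentence in the language of equality that is paradox-free over finite sets. Then $\varphi$ has the same truth value on all sufficiently large finite sets.*

*Proof.* Rename bound variables apart, and let $s$ be the number of element variables. Fix two finite sets with at least $s$ elements.

For a subformula, let $\bar v$ list the element variables in whose scope it lies. Say that interpretations on the two sets *match* if the values of $\bar v$ satisfy the same equalities, and each predicate is defined from $\bar v$ by the same quantifier-free equality formula. We prove by induction that matching interpretations agree on each subformula, and that matching contexts have matching well-founded models. Atoms and connectives are immediate. For quantifiers, both sets have enough elements to extend a match.

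Consider a definition in matching contexts. The permutations fixing the values of $\bar v$ preserve the context. Their orbits on $At$ are the equality types of atoms over $\bar v$, and the same types occur on both sides.

The operator commutes with these permutations. It thus induces an operator $T_0$ on sets of types. By the induction hypothesis for the bodies, $T_0$ is the same on both sides.

On each side, the endpoints of every stage of the greedy induction are unions of orbits. That induction is therefore also a $T_0$-induction, and it ends in the well-founded model. Since $T_0$ determines at most one set, the two well-founded models match. This settles both definitions and let. ∎

A finite set has odd size exactly when it carries no perfect matching, and (5.1) expresses this. So some FO(ID\*) sentence has no paradox-free equivalent on finite structures.

### 7.2 Built-in relations

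We now take the domains $\{0,\dots,n-1\}$ with $n\geq2$. A formula may use the order and any finite collection of *built-in relations*, which are interpreted predicates whose values depend only on $n$. Paradox-freeness is required in every context having these values.

We identify predicates with bit strings of length polynomial in $n$. First order formulas with built-in relations express exactly the polynomial-size circuit families of bounded depth (Immerman 1999). Non-recursive let allows a part of a string to be passed to a formula without raising the rank. As usual, $\Delta^p_{k+1}=\mathrm P^{\Sigma^p_k}$.

Ordinary isolation gives several hash functions, one of which isolates a witness. That does not suffice here, since the others may produce paradoxes. We need a single function that works for all inputs.

**Lemma 7.2.** *Let $R(u,w)$ be a paradox-free formula of rank at most $j$. There is a paradox-free formula $\theta(u,X)$ of rank at most $j$, using further built-in relations, that has a least solution if $\exists w\,R(u,w)$, and no solution otherwise.*

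*Proof.* Fix $n$. Let $u$ have $N$ bits and $w$ have $m$ bits, and put $S_u=\{w:R(u,w)\}$. Let $q$ be the least even number with $q\geq N+4$.

Choose a random polynomial $h$ of degree less than $q$ over the field with $2^m$ elements. Its values are uniform and $q$-wise independent. The *level* of $w$ is the number of leading zeros of $h(w)$.

Suppose $|S_u|\geq8q$. Choose $\ell$ such that $\mu=|S_u|2^{-\ell}$ lies in $[8q,16q)$, and let $Y$ count the members of $S_u$ of level at least $\ell$. The inequality of Bellare and Rompel (1994) applies to any sum $Y$ of $q$-wise independent variables in $[0,1]$ with mean $\mu$, for even $q\ge4$ and $b>0$. It states that
$$\Pr[\,|Y-\mu|\geq b\,]\leq8\left(\frac{q\mu+q^2}{b^2}\right)^{q/2}.$$
For $b=\mu$ the bound is at most $8\cdot2^{-q}<2^{-N}$.

So one $h$ gives $0<Y<32q$ for all such $u$ simultaneously. With this $h$, every nonempty $S_u$ has fewer than $32q$ members on its highest occupied level. We build in a polynomial-size circuit for $h$.

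For $0\le\ell\leq m$ and $1\leq r\leq32q$, a *packet of type* $(\ell,r)$ is a strictly increasing list of $r$ members of $S_u$ of level at least $\ell$. Each member is accompanied by the gate values of the circuit for $h$ on that member. Order the types by decreasing $\ell$, and then by decreasing $r$. If $S_u\neq\emptyset$, the first type that has a packet has exactly one, namely the list of all members on the highest occupied level.

Divide $X$ into one block per type. Let $\theta$ say that, for some type, its block holds a packet of that type padded with zeros, all earlier blocks are full, and all later blocks are empty. The code of the first packet is then contained in every other solution.

Apart from the calls to $R$, these conditions are first order in the built-in relations. So $\theta$ is paradox-free and has rank at most $j$. ∎

**Theorem 7.3.** *For every $k\geq1$, the paradox-free formulas of rank at most $k$, with order and arbitrary built-in relations, define exactly the relations in $\Delta^p_{k+1}/\mathrm{poly}$.*

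*Proof.* For the upper bound, take the built-in relations as advice and use Proposition 4.5. First order operations and non-recursive definitions need polynomially many evaluations of subformulas. For a recursive definition of rank at most $k$, the relation $a\in T_O(z)$ is inductively in $\Delta^p_k$. Whether it holds, or fails, for some $z$ in an interval is a $\Sigma^p_k$ question. Polynomially many such questions suffice to run the greedy induction, including the iterations of (4.1).

For the lower bound, use induction on $k$. A relation in $\Delta^p_{k+1}/\mathrm{poly}$ is given by the last of polynomially many bits $b_i$, where
$$b_i=1\iff Q(u,i,b_{<i})$$
for a single relation $Q\in\Sigma^p_k/\mathrm{poly}$. The earlier bits record the successive oracle answers.

Write $Q$ as $\exists w\,R$, with $R$ paradox-free of rank at most $k-1$. For $k=1$ this uses the Cook–Levin construction. For $k>1$ it uses the induction hypothesis for $\Pi^p_{k-1}/\mathrm{poly}$.

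Apply Lemma 7.2 to $R$. Let $\theta_i$ be the resulting formula with input $(u,i,B_{<i})$ and candidate solution $X(i,\cdot)$. Here $i$ ranges over tuples in lexicographic order, and $B_{<i}$ is the part of $B$ below $i$. Consider the definition
$$\left\{\begin{aligned}
&\forall i\,\bar x\;\bigl(X(i,\bar x)\leftarrow\Box(\theta_i\Rightarrow X(i,\bar x))\bigr)\\
&\forall i\;\bigl(B(i)\leftarrow\Box\theta_i\bigr)
\end{aligned}\right\}.$$

We construct an induction that treats the indices in order. Suppose the atoms with index below $i$ are decided, with $B_{<i}=b_{<i}$. The value of $\theta_i$ in a completion then depends only on $X(i,\cdot)$.

The steps in the proof of Theorem 5.1 make $X(i,\cdot)$ the least solution of $\theta_i$, or the full relation if there is none. Now $\Box\theta_i$ has the exact value $b_i$, and one more step gives $B(i)$ this value.

All atoms are eventually decided, so the definition is paradox-free. Its rank is at most $k$. Binding it with let and testing the last bit of $B$ gives the required formula. ∎

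Dasseville et al. state that model checking for nested first order definitions is polynomial. By Theorem 7.3, this fails even for paradox-free formulas of rank 1, unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.

## 8 Conclusion

Paradox-free nested definitions can quantify over relations whenever there is a least witness. The well-order of $L$ supplies such witnesses at every analytical level, and built-in hashing supplies them at every level of the polynomial hierarchy. Homogeneous forcing and the symmetry of an unordered set provide limits. Under projective determinacy, a $\Delta^1_3$ induction can select its next step within $\Delta^1_3$, and nesting beyond rank 3 adds nothing.

We have not determined the exact class on finite ordered structures without further built-in relations. It contains UP by Corollary 5.2, because the accepting computation of an unambiguous machine is the unique solution of a first order formula. It is contained in PH by the proof of Theorem 7.3. Whether it contains NP remains open.
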